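# Limits of Complexity Measures for Interactive Decision Making: The Decision-Estimation Coefficient Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

The Decision-Estimation Coefficient (DEC) determines the sample complexity of bandits and reinforcement learning up to a factor of $\log|\mathcal M|$, where $\mathcal M$ is the model class. Removing this factor is a central open problem in the theory of interactive decision making.

We show that, under exponential-time hypotheses, no efficient method can remove it. Consider finite Bernoulli bandit classes given as explicit tables. No polynomial-time computable complexity measure has gap $o(\log|\mathcal M|/\log\log|\mathcal M|)$, or is even polynomially related to the sample complexity. The same holds for every lower bound technique whose proofs can be checked in polynomial time, and for the sample complexity of every polynomial-time learner. The DEC and the Estimation-to-Decisions algorithm are therefore optimal in these three senses, up to a $\log\log|\mathcal M|$ factor.

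The construction also shows that the exponential gap of the fractional covering number and the quadratic gap for convex classes are unavoidable. The barrier applies to no-regret, PAC, reward-free and preference-based learning, and to model estimation. Finally, we show that quasi-polynomial time is necessary and sufficient to characterize the sample complexity up to a polynomial.

## 1 Introduction

A basic aim of reinforcement learning (RL) theory is to determine how many interactions a given learning problem requires. Foster et al. (2021) introduced the Decision-Estimation Coefficient (DEC) for this purpose. Chen, Mei and Bai (2022) extended it to a general family of learning goals. For a model class $\mathcal M$ and a fixed accuracy, these results bound the minimax sample complexity $T^\star$ as

$$T^{\rm dec}\ \lesssim\ T^\star\ \lesssim\ T^{\rm dec}\cdot\log|\mathcal M|, \tag{1}$$

where $T^{\rm dec}$ is the number of rounds suggested by the DEC.

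The gap in (1) is substantial. For a class with $d$ parameters, $\log|\mathcal M|$ is of order $d$, so (1) cannot tell a sample complexity of $d$ from one of $d^2$. Chen, Mei and Bai list the gap between their bounds, together with computational efficiency, among the questions left open by their framework. Chen et al. (2024) describe the estimation gap as one of the main open questions about the DEC. Their fractional covering number gives a characterization with an exponential gap for bandits. Combined with the DEC, it gives a quadratic gap for convex classes.

To ask whether a tight characterization exists, one must say what counts as one, since $T^\star$ trivially characterizes itself. The DEC is useful because its lower bounds can be *checked*: given a reference model, a linear program verifies a statement about all learning algorithms. The usual applications of the methods of Le Cam, Assouad and Fano can be checked in the same way. We therefore ask whether any checkable method can close the gap in (1), even when it is given time polynomial in the complete list of models and decisions.

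We show that the answer is negative. Our contributions are as follows.

- We prove that no computable measure, no checkable lower bound technique and no efficient learner improves the gap in (1) by more than a $\log\log|\mathcal M|$ factor (Theorem 3). It is hard to distinguish classes with $T^\star=O(\log\log|\mathcal M|)$ from classes with $T^\star=\Omega(\log|\mathcal M|)$.
- We prove the same for convex classes (Theorem 4). With $d=\log|\mathcal M|$, it is hard to distinguish $T^\star=O(d\log d)$ from $T^\star=\Omega(d^2)$ on the convex hull of $\mathcal M$.
- We extend the barrier to all five learning goals of Chen, Mei and Bai (Corollary 6).
- We determine the cost of a polynomial characterization. On tables of length $N$, a measure that is tight up to the $c$-th power takes time $N^{(\log N)^{\Theta(1/c)}}$ (Theorem 7).

| Characterization | Upper bound implied by a lower bound $t$ | Ruled out here |
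|---|---|---|
| DEC | $t\log\lvert\mathcal M\rvert$ | $t\cdot o(\log\lvert\mathcal M\rvert/\log\log\lvert\mathcal M\rvert)$ |
| Fractional covering number | $2^{O(t)}$ | $2^{o(t)}$ |
| Both, for convex classes | $\widetilde O(t^2)$ | $t^{2-a}$ for any $a>0$ |

Our negative results are worst-case statements, and they assume randomized or nondeterministic forms of the Exponential Time Hypothesis. Some assumption is needed: an unconditional barrier for computable measures would imply $\mathsf P\ne\mathsf{NP}$ (Proposition 8).

### 1.1 Related work

**Decision-estimation coefficient.** Foster, Golowich and Han (2023) sharpened (1) with a constrained DEC, leaving the $\log|\mathcal M|$ factor. Chen et al. (2024) and Hanneke and Wang (2025) characterized bandit learnability by fractional covering. Xu (2026) studies information complexity through Bellman recursions. Our results do not exclude tight formulas of a recursive kind, but they exclude efficient evaluation of such formulas. For *offline* convex bandits, a characterization up to doubly logarithmic factors was recently obtained in arXiv:2612.44285. Theorem 4 shows that this has no checkable online counterpart.

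**Barriers to characterization.** For hidden-reward problems, Foster, Foster, Golowich and Rakhlin (2023) showed that a gap is unavoidable for measures built from risks and pairwise divergences. We place no restriction on the form of the measure. Hanneke and Yang (2023) showed that learnability of infinite bandit classes can be undecidable.

The closest work is by Brukhim et al. (2025). They rule out combinatorial dimensions of finite character, and they give an implicitly described class that is statistically easy but computationally hard. Our classes are listed explicitly. Likelihood maximization, posterior sampling and planning on them are all efficient, and the hardness we obtain nearly matches (1).

**Hardness of decision trees.** Optimal decision trees are hard to compute (Hyafil and Rivest, 1976), and set cover reductions give hardness of approximation and learning (Chakaravarthy et al., 2007; Koch et al., 2023). For randomized learners with constant error, a direct set cover reduction yields only a fractional covering problem, which is easy. A different construction is needed.

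**Sources of the techniques.** We use vertex fingerprints to verify cliques, as in Karthik et al. (2019), together with conditional disclosure of secrets (Gertner et al., 2000). Hirahara (2022) combined secret sharing with pseudorandomness to prove hardness of learning. Our derandomization uses the Fourier argument of Kushilevitz and Mansour (1993). Our treatment of mixtures is an elementary form of Hadamard list decoding (Goldreich and Levin, 1989).

## 2 Preliminaries

**Structured bandits.** We work with the simplest instance of Decision Making with Structured Observations (Foster et al., 2021), which makes the negative results stronger. There is a finite set $\Pi$ of arms. A model $M$ is a vector of means $f^M\in[0,1]^\Pi$, and pulling $\pi$ returns an independent reward $r\sim{\rm Bern}(f^M(\pi))$. Write

$$\mathrm{SubOpt}_M(\pi)=\max_{\pi'}f^M(\pi')-f^M(\pi).$$

A $T$-round learner knows $\mathcal M$, pulls $T$ arms adaptively, and outputs an arm $\hat\pi$. It may be randomized and computationally unbounded. Define

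$$T^\star(\mathcal M,\varepsilon)=\min\Big\{T:\ \text{some $T$-round learner has }\sup_{M\in\mathcal M}\mathbb E^M[\mathrm{SubOpt}_M(\hat\pi)]\le\varepsilon\Big\}.$$

A finite class is given as a table of rational means, with one row per model and one column per arm. We write $N\ge2$ for the bit length of the table, so that $|\mathcal M||\Pi|\le N$. The convex hull of the rows is $\mathrm{co}(\mathcal M)$. Throughout, $\varepsilon\in(0,1/8]$ is a fixed rational constant.

**Complexity assumptions.** The *randomized Exponential Time Hypothesis* (rETH) states that, for some $a>0$, 3-SAT on $\nu$ variables has no bounded-error algorithm running in time $O(2^{a\nu})$ (cf. Impagliazzo et al., 2001). The *nondeterministic* version (NETH) states that, for some $a>0$, unsatisfiability has no proof system with proofs checkable in that time (cf. Carmosino et al., 2016).

### 2.1 DEC with a fixed reference model

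For $x,y\in[0,1]$, let

$$D(x,y)=\frac{(x-y)^2}{x+y}+\frac{(x-y)^2}{2-x-y},$$

with $0/0=0$. This is a rational substitute for the squared Hellinger distance $D_{\rm H}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. For the two Bernoulli laws, $D/2\le D_{\rm H}^2\le D$.

Following Chen, Mei and Bai (2022), the PAC DEC with reference $\bar f\in[0,1]^\Pi$ is

$$\mathrm{dec}_\gamma(\mathcal M,\bar f)=\min_{p_{\rm exp},\,p_{\rm out}\in\Delta(\Pi)}\ \max_{M\in\mathcal M}\Big\{\mathbb E_{p_{\rm out}}\mathrm{SubOpt}_M(\pi)-\gamma\,\mathbb E_{p_{\rm exp}}D\big(f^M(\pi),\bar f(\pi)\big)\Big\}. \tag{2}$$

For given $\gamma$ and $\bar f$, this is a linear program of polynomial size.

## 3 Optimality of the DEC among efficient characterizations

We formalize three ways in which a theory might account for the sample complexity. A *gap function* $g(t,N)$ is any function that is nondecreasing in $t\ge0$. Consider the pair of inequalities

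$$t\le T^\star(\mathcal M,\varepsilon),\qquad T^\star(\mathcal M,1-2\varepsilon)\le g(t,N). \tag{3}$$

**Definition 1 (Efficient characterizations).** A gap function $g$ is:

1. *computable* if a randomized polynomial-time algorithm, given any table $\mathcal M$, outputs a number $t$ satisfying (3) with probability at least $2/3$;
2. *certifiable* if a deterministic $\mathrm{poly}(N)$-time verifier accepts a triple $(\mathcal M,t,\text{proof})$ only when $t\le T^\star(\mathcal M,\varepsilon)$, and for every $\mathcal M$ accepts some triple satisfying (3);
3. *attainable* if a $T$-round learner, given $\mathcal M$ and $T$ and running in time $\mathrm{poly}(N,T)$, has expected suboptimality at most $1-2\varepsilon$ on every model whenever $T\ge g(T^\star(\mathcal M,\varepsilon),N)$.

These requirements are weak. The lower bound need only apply to very accurate learners, and the upper bound need only achieve very poor accuracy. In part 2, finding the proof may take unlimited time. The proof may be a prior, a reference model, a packing, or any polynomial-length derivation in a sound formal system.

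**Upper bound.** The DEC and the Estimation-to-Decisions (E2D) algorithm meet all three requirements. The following is an effective form of (1). It follows the arguments of Foster et al. (2021) and Chen, Mei and Bai (2022), and we include a proof in Appendix B.1.

**Proposition 2 (Gap of the DEC).** The gap $g(t,N)=C_\varepsilon(t+1)\log N$ is computable, certifiable and attainable. The factor $\log N$ can be replaced by $\log(2|\mathcal M|)$.

**Lower bound.** Our main result is that Proposition 2 is nearly the best possible.

**Theorem 3 (The estimation gap cannot be closed).** Suppose that for every constant $C$,

$$g(C\log\log N,\ N)=o(\log N). \tag{4}$$

Under rETH, $g$ is neither computable nor attainable. Under NETH, $g$ is not certifiable.

Condition (4) holds for each of

$$(t+1)\cdot o\!\left(\frac{\log N}{\log\log N}\right),\qquad \mathrm{poly}(t)\cdot(\log N)^{0.99},\qquad 2^{o(t)}.$$

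In the hard instances, $\log N$, $\log|\mathcal M|$ and $\log|\Pi|$ agree up to constant factors. Thus the result also covers bounds stated in terms of $\log|\Pi|$.

### 3.1 Convex model classes

For convex classes, Chen et al. (2024) bound $T^\star$ between the maximum and the product of two terms, up to logarithmic factors and under regularity conditions. One term is $T^{\rm dec}$, and the other is the logarithm of the fractional covering number. This leaves a quadratic gap.

**Theorem 4 (The quadratic gap cannot be closed).** In Definition 1, let the learning problem be $\mathrm{co}(\mathcal M)$, with the table $\mathcal M$ as input. The conclusions of Theorem 3 hold whenever, for every constant $C$,

$$g(C\log N\log\log N,\ N)=o(\log^2N). \tag{5}$$

In particular, they hold for $g=O((t+1)^{2-a})$ with any $a\in(0,1]$.

A convex hull of models is a linear bandit whose parameter lies in a simplex. The barrier is therefore already present for linear bandits.

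## 4 Hard instances from cliques and secret sharing

We construct classes in which a learner that knows a clique of a graph can quickly recover a secret key. If there is no clique, a learner must find a collision of a hidden hash function, which takes exponentially more probes.

Let $G=(V,E)$ be a simple graph on $n$ vertices. Set

$$L=\lceil\log_2n\rceil,\qquad m=3\lceil\log_2L\rceil,\qquad \eta=\varepsilon/4.$$

We assume that $3\le k\le\sqrt L$, and that $n$ exceeds a constant depending only on $\varepsilon$.

**Registers.** A *register of width $b$ and strength $\rho$* is a group of $2^{b+1}$ arms indexed by $(a,c)\in\mathbb F_2^b\times\mathbb F_2$. In each model it either holds a string $x\in\mathbb F_2^b$ or is blank. Arm $(a,c)$ has mean $\rho\,\mathbf 1\{\langle a,x\rangle=c\}$ in the first case and mean $0$ in the second.

**Secrets.** A *secret* consists of:

- a hash $h(u)\in\mathbb F_2^m$ for each $u\in V$;
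- a key $\kappa\in\mathbb F_2^m$;
- a share $\sigma_{ij}(z)\in\mathbb F_2^m$ for each $z=(z_1,\dots,z_k)\in(\mathbb F_2^m)^k$ and each $1\le i<j\le k$, subject to $\sum_{i<j}\sigma_{ij}(z)=\kappa$ for every $z$.

Secrets form a vector space over $\mathbb F_2$. We identify it with $\mathbb F_2^\ell$ by omitting one share for each $z$. Since $mk=o(L)$, we have $\ell\le m(n+1+k^22^{mk})\le4^L$.

**Probe registers.** A secret determines the contents of two kinds of registers of width $m$. We call their arms *probes*.

- For each vertex $u$, a register holds $h(u)$.
- For each $i<j$, each $z$, and each ordered pair $(u,v)$ with $\{u,v\}\in E$, the register $(i,j,u,v,z)$ holds $\sigma_{ij}(z)$ if $h(u)=z_i$ and $h(v)=z_j$. Otherwise it is blank.

**Models.** Using every secret would make the table exponentially large. Instead we use an explicit $4^{-L}$-biased family $\{s(\omega):\omega\in\mathbb F_2^{8L}\}$ of secrets (Lemma A.1), with one model for each index $\omega$. Let $\kappa(\omega)$ be the key of $s(\omega)$. We define two classes.

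- In $\mathcal M_{\sf A}$, the probe registers have strength $\eta$. For each $y\in\mathbb F_2^m$ there is a *prize arm* with mean $\mathbf 1\{\kappa(\omega)=y\}$.
- In $\mathcal M_{\sf B}$, the probe registers have strength $\eta/L$. For each $y\in\mathbb F_2^m$ there is a *gate register* of width $8L$ and strength $\eta$. It holds $\omega$ if $\kappa(\omega)=y$ and is blank otherwise. For each $\omega'\in\mathbb F_2^{8L}$ there is a prize arm with mean $\mathbf 1\{\omega=\omega'\}$.

Both tables have $\log N=\Theta(L)$. They can be written down deterministically in time $n^{O(1)}$, with an exponent that does not depend on $k$.

**Theorem 5 (Sample complexity of the hard instances).**

1. Suppose that $G$ has a $k$-clique. Then:
   - (a) On $\mathcal M_{\sf A}$, some learner finds the optimal arm in $C_\varepsilon k^2\log L$ rounds, with probability at least $1-1/L$ under every model.
   - (b) On $\mathcal M_{\sf B}$, some learner identifies $\omega$ in $C_\varepsilon k^2L\log L$ rounds, with probability at least $1-1/L$ under every model.
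   - (c) $T^\star(\mathrm{co}(\mathcal M_{\sf B}),\varepsilon)\le C_{k,\varepsilon}L\log L$.
2. Suppose that $G$ has no $k$-clique, and let $(\mathcal M,T)$ be $(\mathcal M_{\sf A},L)$ or $(\mathcal M_{\sf B},L^2)$. For every $T$-round learner there is a model under which, with probability at least $1-\varepsilon/2$, every arm pulled or output has suboptimality at least $1-\varepsilon/4$. In particular, $T^\star(\mathcal M,1-\varepsilon)>T$.

Theorem 5 is unconditional, and its proof is in Appendix C. It implies that a strong lower bound for $\mathcal M_{\sf A}$ or $\mathrm{co}(\mathcal M_{\sf B})$ proves that $G$ has no $k$-clique. Theorems 3 and 4 follow from this (Appendix B.2).

## 5 Instantiation: general learning goals

We now regard $o=(\pi,r)$ as the observed trajectory. Besides PAC learning, Chen, Mei and Bai (2022) consider the following goals.

- **No-regret learning.** The complexity is the minimax value of $\mathbb E\sum_{t\le T}\mathrm{SubOpt}_M(\pi^t)$, for a horizon $T$ given in the input.
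- **Preference-based learning.** Each round produces two trajectories and a preference bit. We use the comparison function $(1+r_1-r_2)/2$. The regret of a round is then the average suboptimality of its two arms.
- **Reward-free learning.** After exploring, the learner must output a good arm for every reward function in a given class. We allow any class of $[0,1]$-valued functions of $o$ that contains $r$.
- **Model estimation.** The learner outputs $p\in\Delta(\mathcal M)$ and incurs the loss $\max_\pi\mathbb E_{\hat M\sim p}D_{\rm TV}(M(\pi),\hat M(\pi))$.

For the last two goals, we use (3) with the corresponding sample complexity. For the first two, both occurrences of $T^\star$ in (3) are replaced by the minimax regret.

**Corollary 6 (All five goals).** For PAC learning and for each goal above, no gap of the form $(t+1)\cdot o(\log N/\log\log N)$ is computable under rETH or certifiable under NETH.

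For regret, the proof shows that it is hard to distinguish $O(\log T)$ from $(1-\varepsilon)T$ at a horizon $T\asymp\log|\mathcal M|$. The negative results also apply to classes of tabular MDPs with two actions and known deterministic transitions: place the arms at the leaves of a binary tree.

## 6 Connections to quasi-polynomial computation

Polynomial characterizations become available with slightly more than polynomial time.

**Theorem 7 (Cost of a polynomial characterization).** Fix $c>1$, and consider gaps of the form $g(t,N)=O((t+1)^c)$.

1. Such a gap can be computed in randomized time $N^{O((\log N)^{1/(c-1)})}$.
2. Under rETH, no such gap can be computed in randomized time $N^{(\log N)^a}$ with $a<1/(2c)$.

The next proposition shows that a complexity assumption cannot be avoided.

**Proposition 8.** If $\mathsf P=\mathsf{NP}$, then a gap $O((t+1)^2)$ is computable.

The proofs for Sections 5 and 6 are in Appendix D.

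## 7 Conclusion

Under exponential-time hypotheses, the $\log|\mathcal M|$ gap of the DEC is, up to a doubly logarithmic factor, shared by every efficient characterization of interactive decision making. The obstruction comes from interaction. In a passive finite problem, a least favorable prior witnesses the minimax risk, and its Bayes risk can be estimated by simulation. In an interactive problem, one must also exclude every informative combination of experiments.

Two questions remain. The first is whether the $\log\log|\mathcal M|$ factor between Proposition 2 and Theorem 3 can be removed. The second is which structural conditions permit a tight and checkable characterization. By Theorem 4, convexity is not enough.

## A Technical tools

### A.1 Small-bias spaces

A family of vectors in $\mathbb F_2^\ell$ is *$\lambda$-biased* if a uniformly chosen member $s$ satisfies $|\mathbb E(-1)^{\langle a,s\rangle}|\le\lambda$ for every $a\ne0$.

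**Lemma A.1 (Alon et al., 1992, powering construction).** For all $\ell,q\ge1$, there is an $(\ell/2^q)$-biased family in $\mathbb F_2^\ell$ indexed by $\mathbb F_2^{2q}$. It can be constructed in deterministic time $\mathrm{poly}(\ell,2^q)$.

Section 4 uses $q=4L$ and $\ell\le4^L$.

**Lemma A.2.** The probabilities of an affine subspace under a $\lambda$-biased family and under the uniform distribution differ by at most $\lambda$.

*Proof.* Suppose the subspace is defined by $j$ independent equations $\langle a_i,s\rangle=c_i$. Its indicator is $2^{-j}\prod_i(1+(-1)^{\langle a_i,s\rangle+c_i})$. Expanding gives the constant $2^{-j}$ and fewer than $2^j$ nontrivial characters, each with coefficient $\pm2^{-j}$. ∎

### A.2 Reading a register

**Lemma A.3.** Suppose the environment is a mixture of models. For a register of width $b$ and strength $\rho$, let $w(x)$ be the total weight of the models in which it holds $x$. Let $\theta,\delta\in(0,1)$. Using

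$$t=\left\lceil\frac{6\,(b+1+\ln(1/\delta))}{\rho\theta^2}\right\rceil$$

pulls, a learner can produce a list of at most $1/\theta$ strings with the following property. With probability at least $1-\delta$, it contains every $x$ with $w(x)\ge3\theta$ and no $x$ with $w(x)<\theta$.

*Proof.* Pull a uniformly random arm $(a,c)$, observe $r$, and set $Z_x=(2/\rho)\,r\,(-1)^{\langle a,x\rangle+c}$. Then

$$\mathbb EZ_x=\sum_{x'}w(x')\,\mathbb E_a(-1)^{\langle a,x+x'\rangle}=w(x).$$

Since $\mathbb Er\le\rho/2$, we have $\mathbb EZ_x^2\le2/\rho$. Also $|Z_x-w(x)|\le3/\rho$. By Bernstein's inequality, the average of $t$ independent copies deviates from $w(x)$ by more than $\theta$ with probability at most $2e^{-t\rho\theta^2/6}$. By a union bound, all $2^b$ averages are accurate to $\theta$ with probability at least $1-\delta$.

List the strings whose average is at least $2\theta$. When all averages are accurate, this list has the stated property and at most $1/\theta$ entries. If it is longer, truncate it. ∎

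### A.3 Hardness of clique

We recall a standard reduction. By the sparsification lemma (Impagliazzo et al., 2001), for every $a>0$ a 3-CNF on $\nu$ variables can be rewritten, in time $2^{a\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{a\nu}$ 3-CNFs with $O_a(\nu)$ clauses each. Each of these reduces to 3-coloring on $O_a(\nu)$ vertices.

Under rETH, there is therefore an $a>0$ such that 3-colorability of $\nu$-vertex graphs cannot be decided in randomized time $O(2^{a\nu})$. Under NETH, the same holds for verifying non-colorability, because a disjunction is refuted by refuting each of its terms.

Given a $\nu$-vertex graph, split its vertices into $k$ nearly equal groups. Form a graph $G$ whose vertices are the proper 3-colorings of single groups, and join compatible colorings of different groups. Add isolated vertices so that

$$n=k\,3^{\lceil\nu/k\rceil}. \tag{6}$$

Then $G$ has a $k$-clique exactly when the original graph is 3-colorable. Taking $k$ to be a large constant gives the following.

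**Lemma A.4.** Under rETH, there is no $b$ such that, for every $k$, $k$-Clique can be decided in randomized time $O_k(n^b)$. Under NETH, there is no $b$ such that, for every $k$, the absence of a $k$-clique has proofs checkable in time $O_k(n^b)$.

## B Proofs for Section 3

### B.1 Proof of Proposition 2

**Certificates.** We claim that

$$\mathrm{dec}_\gamma(\mathcal M,\bar f)>2\varepsilon\quad\Longrightarrow\quad T^\star(\mathcal M,\varepsilon)>\gamma\varepsilon^3/8. \tag{7}$$

Fix a learner with $T\le\gamma\varepsilon^3/8$ rounds, and let $\bar P$ be its law when the means are $\bar f$. Take $p_{\rm out}$ to be the law of its output and $p_{\rm exp}$ its average arm distribution under $\bar P$. If $T=0$, choose $p_{\rm exp}$ arbitrarily. By (2) and $\mathrm{SubOpt}\le1$, some model $M$ satisfies

$$\mathbb E_{\bar P}\mathrm{SubOpt}_M(\hat\pi)>2\varepsilon,\qquad \mathbb E_{\bar P}\sum_{t\le T}d_t\le T/\gamma\le\varepsilon^3/8,$$

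where $d_t=D_{\rm H}^2\big({\rm Bern}(f^M(\pi^t)),{\rm Bern}(\bar f(\pi^t))\big)$.

Let $F$ be the event $\sum_td_t\le\varepsilon^2/4$. By Markov's inequality, $\bar P(F^c)\le\varepsilon/2$. Let $P'$ generate the reward at round $t$ from $M$ if $\sum_{s\le t}d_s\le\varepsilon^2/4$, and from $\bar f$ otherwise. Then $P'$ agrees with $P^M$ on $F$.

Let $d_t'=d_t$ in the first case and $d_t'=0$ in the second. Let $\Lambda$ be the likelihood ratio $P'/\bar P$ on the support of $\bar P$. Conditioning round by round gives

$$\mathbb E_{\bar P}\Big[\sqrt\Lambda\Big/\prod_t(1-d_t'/2)\Big]=1.$$

The product is at least $1-\varepsilon^2/8$, so $\mathbb E_{\bar P}\sqrt\Lambda\ge1-\varepsilon^2/8$. Hence $D_{\rm TV}(P',\bar P)\le D_{\rm H}(P',\bar P)\le\varepsilon/2$. It follows that

$$\mathbb E^M\mathrm{SubOpt}_M(\hat\pi)\ge\mathbb E_{P'}[\mathrm{SubOpt}_M(\hat\pi)\mathbf 1_F]>2\varepsilon-\varepsilon/2-\varepsilon/2=\varepsilon,$$

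which proves (7).

The verifier accepts $t=0$. It also accepts any $t\le\gamma\varepsilon^3/8$ accompanied by a pair $(\gamma,\bar f)$ for which the linear program (2) has value above $2\varepsilon$.

**The learner.** Run E2D for $T_\gamma=\lceil2\gamma\ln(2|\mathcal M|)/\varepsilon\rceil$ rounds as follows. At round $t$, let $\bar f^t$ be the posterior mean under the uniform prior, and solve (2). If the value exceeds $2\varepsilon$, halt with the certificate $(\gamma,\bar f^t)$ and output any arm. Otherwise pull $\pi^t\sim p^t_{\rm exp}$. If no halt occurs, output an arm drawn from the average of the $p^t_{\rm out}$.

The mixture likelihood is at least $1/|\mathcal M|$ times the true likelihood. So the expected sum of the per-round KL divergences from $M$ to $\bar f^t$ is at most $\ln|\mathcal M|$. Since $D\le2D_{\rm H}^2\le2\,\mathrm{KL}$, summing (2) over the rounds gives

$$\mathbb E^M\mathrm{SubOpt}_M(\hat\pi)\le2\varepsilon+\frac{2\gamma\ln|\mathcal M|}{T_\gamma}+P^M(\text{halt})\le3\varepsilon+P^M(\text{halt}).$$

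**Choosing $\gamma$.** For $\gamma=1,2,4,\dots$, simulate this learner $\Theta(\varepsilon^{-1}\log(N/\varepsilon))$ times on each row of the table. Stop at the first $\gamma$ for which no simulation halts.

Uniform exploration shows that $T^\star(\mathcal M,\varepsilon)\le\mathrm{poly}(N)$. By (7), the search therefore stops at some $\gamma\le\mathrm{poly}(N)$. All numbers involved are rationals of polynomial length. A union bound over the $O(\log N)$ values of $\gamma$ shows that, with probability at least $1-\varepsilon$, the selected value has $P^M(\text{halt})\le\varepsilon$ for every $M$.

Output $t=0$ if $\gamma=1$. Otherwise output $t=\gamma\varepsilon^3/16$, which is certified by the halt observed at $\gamma/2$. With probability at least $1-\varepsilon$,

$$T^\star(\mathcal M,4\varepsilon)\le T_\gamma\le C_\varepsilon(t+1)\log(2|\mathcal M|).$$

This proves computability, and it shows that a suitable certificate exists for every table. Running E2D with the selected $\gamma$ has expected suboptimality at most $5\varepsilon\le1-2\varepsilon$. Since $t\le T^\star(\mathcal M,\varepsilon)$ always holds, this proves attainability. ∎

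### B.2 Proofs of Theorems 3 and 4

Fix $k$. Given $G$, construct $\mathcal M=\mathcal M_{\sf A}$ and put $B=C_\varepsilon k^2\log L$. By Theorem 5:

- if $G$ has a $k$-clique, then $T^\star(\mathcal M,\varepsilon)\le B$;
- otherwise, $T^\star(\mathcal M,1-2\varepsilon)\ge T^\star(\mathcal M,1-\varepsilon)>L$.

Since $\log N=\Theta(L)$, condition (4) gives $g(B,N)<L$ for all sufficiently large $n$. Smaller graphs are handled by brute force.

*Computability.* Any $t$ satisfying (3) has $t\le B$ if there is a clique. If there is none, then $g(t,N)>L$, which forces $t>B$. Comparing $t$ with $B$ therefore decides $k$-Clique.

*Certifiability.* By the same argument, the verifier accepts some triple with $t>B$ exactly when $G$ has no $k$-clique.

*Attainability.* Run the learner with $T=L$. If there is a clique, its expected suboptimality is at most $1-2\varepsilon$ on every row. If there is none, it exceeds $1-\varepsilon$ on some row. Simulating $O(\varepsilon^{-2}\log N)$ runs per row distinguishes these cases with probability at least $2/3$.

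Each procedure takes time $O_k(n^b)$ with $b$ independent of $k$, contradicting Lemma A.4. This proves Theorem 3.

For Theorem 4, use $\mathrm{co}(\mathcal M_{\sf B})$ and $B=C_{k,\varepsilon}L\log L$, and replace the horizon $L$ by $L^2$. The lower bound for $\mathcal M_{\sf B}$ also holds for its convex hull, and (5) gives $g(B,N)<L^2$. The three arguments are otherwise unchanged. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 5, part 1

Let $v_1,\dots,v_k$ be a clique. The learner may depend on it, because $T^\star$ places no limit on computation.

**Parts (a) and (b).** Under a single model, Lemma A.3 with $\theta=1/3$ returns exactly the content of a non-blank register. Use it with $\delta=1/(k^2L)$.

First read $z_i=h(v_i)$ for each $i$. The registers $(i,j,v_i,v_j,z)$ exist and are not blank. Read them and add their contents to obtain $\kappa$. In $\mathcal M_{\sf A}$, output the prize arm $\kappa$. In $\mathcal M_{\sf B}$, read the gate register $\kappa$ to obtain $\omega$.

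At most $k^2$ registers are read, so the failure probability is at most $1/L$. Each probe register costs $O_\varepsilon(\log L)$ pulls in $\mathcal M_{\sf A}$ and $O_\varepsilon(L\log L)$ pulls in $\mathcal M_{\sf B}$. The gate register costs $O_\varepsilon(L)$.

**Part (c).** Let the environment be a mixture with weights $w(\omega)$. Prize arm $\omega$ has mean $w(\omega)$, and every other arm has mean at most $\varepsilon/4$. Use Lemma A.3 with $\theta=\varepsilon/6$ in the following procedure.

1. Read the hash register of each $v_i$, obtaining a list $Z_i$.
2. For each $z\in Z_1\times\dots\times Z_k$, read all the registers $(i,j,v_i,v_j,z)$. Form every sum of one entry from each of their lists. These sums are the candidate keys.
3. Read the gate register of each candidate key. The listed strings are the candidate prize arms.
4. Estimate the mean of each candidate prize arm to accuracy $\varepsilon/4$, and output the empirical best. If there is no candidate, output any arm.

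Every list has at most $1/\theta$ entries, so the number of registers and candidates is bounded by a function of $k$ and $\varepsilon$. We can therefore make the total failure probability at most $\varepsilon/2$ using $O_{k,\varepsilon}(L\log L)$ pulls.

Let $\omega^\star$ maximize $w$. If $w(\omega^\star)\le\varepsilon/2$, every arm has suboptimality at most $\varepsilon/2$.

Otherwise $w(\omega^\star)>3\theta$, and the prize arm $\omega^\star$ is optimal. Suppose that no read or estimate fails. Step 1 then lists the hashes of $v_1,\dots,v_k$ under $\omega^\star$. For that tuple $z$, step 2 lists all the shares of $\omega^\star$, so $\kappa(\omega^\star)$ is a candidate key. Step 3 then lists $\omega^\star$, and step 4 outputs an arm of suboptimality at most $\varepsilon/2$.

In both cases the expected suboptimality is at most $\varepsilon$. ∎

### C.2 The key is hidden when there is no clique

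The mean of a probe $\pi$ equals its strength times a bit $A_\pi(s)$ determined by the secret $s$. Each $A_\pi$ is the indicator of an affine subspace or of the empty set. For a hash probe, the defining equation is $\langle a,h(u)\rangle=c$. For a share probe, the equations are

$$h(u)=z_i,\qquad h(v)=z_j,\qquad\langle a,\sigma_{ij}(z)\rangle=c.$$

**Lemma C.1.** Suppose that $G$ has no $k$-clique. Consider a deterministic procedure that adaptively queries at most $L$ of the bits $A_\pi(s(\omega))$ and then outputs a set $Y\subseteq\mathbb F_2^m$ with $|Y|\le L^2+1$. For uniform $\omega$,

$$\Pr[\kappa(\omega)\in Y]\le5/L.$$

*Proof.* **Uniform secrets.** First let $s$ be uniform on $\mathbb F_2^\ell$. We sample $\kappa$ at the start and generate the rest as needed. A query *touches* the one or two vertices named in its register, and we sample their hashes if they are new. A query to $(i,j,u,v,z)$ *opens* the share $\sigma_{ij}(z)$ if $h(u)=z_i$ and $h(v)=z_j$, and we sample that share if it is new. These values determine the answer.

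Each new hash is uniform and independent of $\kappa$ and the past. The same is true of each new share, unless it is the last unopened share of its tuple $z$.

Compare this with an ideal experiment in which that last share is also independent and uniform. The two experiments can be coupled to agree unless the ideal one opens all the shares of some tuple. In the ideal experiment $Y$ is independent of $\kappa$, so $\Pr[\kappa\in Y]\le(L^2+1)2^{-m}$.

At most $2L$ vertices are touched. Their hashes are distinct except with probability at most $\binom{2L}{2}2^{-m}$. Suppose that they are distinct and that all the shares of some $z$ are opened. Then for each $i$, exactly one touched vertex $v_i$ has $h(v_i)=z_i$. The query that opened $\sigma_{ij}(z)$ must have named the pair $(v_i,v_j)$, so this pair is an edge. Since $G$ has no loops, $v_1,\dots,v_k$ are distinct and form a clique, a contradiction.

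As $2^m\ge L^3$, a uniform secret therefore satisfies

$$\Pr[\kappa\in Y]\le\frac{2L^2+(L^2+1)}{2^m}\le\frac4L.$$

**Small-bias secrets.** Pad the procedure to a complete binary decision tree of depth $L$. The indicator of $\{\kappa\in Y\}$ is a sum over the leaves, and over the strings $y$ output at each leaf, of terms

$$\mathbf 1\{\kappa=y\}\prod_{\text{answers }1}A_\pi(s)\prod_{\text{answers }0}\big(1-A_\pi(s)\big).$$

At a leaf with $j$ zero answers, such a term expands into $2^j$ signed indicators of affine subspaces, some of which may be empty. The total number of indicators is at most

$$(L^2+1)\sum_{j=0}^L\binom Lj2^j=(L^2+1)3^L.$$

By Lemma A.2, replacing the uniform secret by $s(\omega)$ changes the probability by at most $(L^2+1)(3/4)^L$. This is at most $1/L$ for large $L$. ∎

### C.3 Proof of Theorem 5, part 2

Let $\rho$ be the strength of the probe registers. Give each non-probe arm a *label* in $\mathbb F_2^m$:

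- the prize arm $y$ of $\mathcal M_{\sf A}$ has label $y$;
- every arm of the gate register $y$ of $\mathcal M_{\sf B}$ has label $y$;
- the prize arm $\omega'$ of $\mathcal M_{\sf B}$ has label $\kappa(\omega')$.

In model $\omega$, a non-probe arm has mean zero unless its label is $\kappa(\omega)$.

Draw $\omega$ uniformly. Generate the reward at round $t$ as $\mathbf 1\{U_t<f^{M_\omega}(\pi^t)\}$, where the $U_t$ are independent and uniform on $[0,1)$. A probe then returns $\mathbf 1\{U_t<\rho\}A_{\pi^t}(s(\omega))$.

Call round $t$ *informative* if $U_t<\rho$. For $\mathcal M_{\sf A}$ there are only $L$ rounds. For $\mathcal M_{\sf B}$, the expected number of informative rounds is $L^2\cdot\eta/L=\eta L$. In both cases, more than $L$ rounds are informative with probability at most $\eta$.

Define a *shadow run* that uses the same randomness, but in which every non-probe arm returns zero. Let $Y$ be the set of labels of the non-probe arms pulled or output in that run. Then $|Y|\le T+1\le L^2+1$.

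Condition on the learner's random seed and on values $U_1,\dots,U_T$ with at most $L$ informative rounds. The index $\omega$ is still uniform, and the shadow run is now a procedure of the kind in Lemma C.1. Hence, for large $L$,

$$\Pr[\kappa(\omega)\in Y]\le\eta+5/L\le\varepsilon/2.$$

This bound is an average over $\omega$, so it holds for some fixed $\omega$.

When $\kappa(\omega)\notin Y$, every non-probe arm in the shadow run has mean zero. By induction on the rounds, the real run coincides with the shadow run. Every arm pulled or output then has mean at most $\eta=\varepsilon/4$, while the optimal mean is $1$. The expected suboptimality of the output is therefore at least $(1-\varepsilon/2)(1-\varepsilon/4)>1-\varepsilon$. ∎

## D Proofs for Sections 5 and 6

### D.1 Proof of Corollary 6

PAC learning is covered by Theorem 3. For each remaining goal, we show that the complexity differs by a factor $\Omega_{k,\varepsilon}(L/\log L)$ between the two cases of Theorem 5. The argument of Appendix B.2 then applies.

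**No-regret learning.** Use $\mathcal M_{\sf A}$ with $T=L$. With a clique, find the optimal arm by part 1(a) and then commit to it. The expected regret is at most $C_\varepsilon k^2\log L+1$. Without a clique, part 2 gives regret at least $(1-\varepsilon)L$.

**Preference-based learning.** Use $\mathcal M_{\sf A}$ with $T=\lfloor L/2\rfloor$. For the upper bound, play each arm of the preceding learner against itself. For the lower bound, each round can be simulated by two pulls, because the law of the preference bit is a known function of the two rewards. Part 2 gives regret at least $(1-\varepsilon)\lfloor L/2\rfloor$.

**Reward-free learning and model estimation.** Use $\mathcal M_{\sf B}$. With a clique, part 1(b) identifies the model and solves both tasks in $O_{k,\varepsilon}(L\log L)$ rounds.

Without a clique, a learner for either task yields a PAC learner with no greater loss. For reward-free learning, request the reward function $r$. For model estimation, output the prize arm of a model $\hat\omega\sim p$. Its expected suboptimality is $p(\hat\omega\ne\omega)$, which equals the estimation loss at the prize arm $\omega$. By part 2, both tasks need more than $L^2$ rounds. ∎

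### D.2 Proof of Theorem 7

**Part 1.** Put $q=\lceil(\log_2N)^{1/(c-1)}\rceil$. For $s\le q$, the minimax risk of $s$-round learners is the value of a linear program of size $N^{O(q)}$.

Specifically, use one nonnegative variable for each history of at most $s$ rounds and each next choice of arm. It represents the product of the learner's own choice probabilities along that sequence. At each history these variables sum to the variable of the preceding choice, or to $1$ at the root. The risk under each model is linear in them.

We can thus compute $t_0=\min\{T^\star(\mathcal M,\varepsilon),q\}$. Let $t_1$ be the output of Proposition 2, and set $t=\max\{t_0,t_1\}$. Then $t\le T^\star(\mathcal M,\varepsilon)$.

If $T^\star(\mathcal M,\varepsilon)\le q$, then $T^\star(\mathcal M,1-2\varepsilon)\le t$. Otherwise $t\ge q$, so $\log_2N\le t^{c-1}$. In that case, with probability at least $2/3$,

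$$T^\star(\mathcal M,1-2\varepsilon)\le C_\varepsilon(t_1+1)\log N=O((t+1)^c).$$

**Part 2.** Choose $a'>0$ with $a<a'<1/(2c)$. Apply the reduction (6) with $k=\lceil\nu^{a'/(1+a')}\rceil$. Then $L=\Theta(\nu^{1/(1+a')})$ and $k=\Theta(L^{a'})$, so $k\le\sqrt L$ for large $\nu$.

For $B=C_\varepsilon k^2\log L$, we have $(B+1)^c=o(L)$. As in Appendix B.2, evaluating the measure on $\mathcal M_{\sf A}$ then decides whether $G$ has a $k$-clique. The running time is $2^{O(L+L^{1+a})}=2^{o(\nu)}$, contradicting rETH. ∎

### D.3 Proof of Proposition 8

Let $s\le\lceil\log_2N\rceil$. A deterministic $s$-round learner is a binary tree with $O(N)$ nodes labeled by arms. If $T^\star(\mathcal M,\varepsilon)\le s$, then some mixture of such trees has risk at most $\varepsilon$ on every row.

Taking a basic feasible solution, we may assume that the mixture has at most $|\mathcal M|+1$ trees, with rational weights of polynomial length. Its risks can be computed exactly in polynomial time. So the statement $T^\star(\mathcal M,\varepsilon)\le s$ is in $\mathsf{NP}$.

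If $\mathsf P=\mathsf{NP}$, the number $t_0$ in Appendix D.2 can therefore be computed in polynomial time for $c=2$. The rest of that proof gives the gap $O((t+1)^2)$. ∎
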